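# Regularized Dynamical Systems with a Nearly Optimal Rate for Gradient Operators with an Unknown Indefinite Kernel and Dominated Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $B=\nabla f$ be the $L$-Lipschitz gradient of a $C^2$ function on a Hilbert space. Suppose that the pair $(A,B)$ is monotone for an unknown invertible self-adjoint operator $A$, possibly indefinite. Equivalently, $f$ is convex–concave along an unknown orthogonal splitting. We assume that the two blocks are coupled bilinearly or, more generally, that the variation of the Hessian is dominated by the curvature within the blocks, with a known constant. We construct a randomized discrete-time system that uses values, gradients and Hessian–vector products of $f$. If a zero lies within distance $D$ of the starting point, the system reaches $\|B(x)\|\le\varepsilon$ with high probability. For a fixed domination constant, its expected cost is $LD/\varepsilon$ times a polylogarithmic factor. This bound needs no strong monotonicity, depends neither on $A$ nor on the dimension, and is optimal up to logarithms.

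**Keywords:** Regularized dynamical systems, monotone pairs, saddle points, oracle complexity.

**2020 Mathematics Subject Classification:** 47H05, 65K15, 90C47, 90C60.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given $B:\mathcal H\to\mathcal H$, we consider the problem

$$\text{Find } x^*\in\mathcal H \text{ such that } B(x^*)=0, \tag{1}$$

and write $Z(B)$ for its solution set. We use the following generalization of monotonicity.

**Definition 1.1.** [13] A pair $(A,B)$ is *monotone* if $\langle B(x)-B(y),Ax-Ay\rangle\ge0$ for all $x,y\in\mathcal H$. We then call $A$ a *kernel* of $B$. □

Methods for monotone pairs normally evaluate the kernel [2, 9, 10], so a kernel must be found first. The system

$$x'(t)=-\beta(t)\,[B(x(t))+\varepsilon(t)F(x(t))] \tag{2}$$

of P. V. Hai and T. N. Hai [7] is an exception. With $F=I$, neither (2) nor its discretization contains $A$. Their analysis requires $A$ to be self-adjoint and positive definite, and it leaves rates in discrete time open. This raises a general question: can (1) be solved without the kernel as fast as with it?

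We study this question for $B=\nabla f$. A positive definite kernel then forces $f$ to be convex (Lemma 2.2), so the interesting kernels are indefinite. They describe saddle point problems in which we are not told which directions are minimized and which are maximized. The identity is no longer an admissible regularizer, and (2) can fail (Example 5.1).

If the splitting is known, the anchored extragradient method reaches $\|B(x)\|\le\varepsilon$ in $O(LD/\varepsilon)$ evaluations [16]. If $f$ is quadratic, minimal residual methods work without the splitting [12]. For nonquadratic $f$, one can descend on $\|B\|^2$, but the global guarantees in [1] require a uniformly nondegenerate Hessian, which is also the setting of [15]. Without nondegeneracy, the Tikhonov functional

$$T_\lambda(x)=\|B(x)\|^2+\lambda^2\|x-x^0\|^2$$

can have local minima whose values exceed the global minimum by an arbitrarily large factor.

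We show that $T_\lambda$ can nevertheless be minimized globally, up to a polylogarithmic factor, at a cost nearly linear in $L/\lambda$. The result holds for $C^2$ functions with dominated coupling (Assumption 2.3). This class contains all bilinearly coupled problems with bounded Hessian, including Lagrangians of smooth convex programs with linear equality constraints. We know of no published method that attains this rate on this class without the splitting.

Section 2 collects the assumptions and notation. Section 3 constructs a deterministic system that moves the graph point of $B$ towards a given target and, when it stalls, returns a certificate made of Hessians. Section 4 runs this system towards slightly different targets. If every run stalls, a random mixture of two certificates reveals a direction of escape. The main results, all under Assumptions 2.1 and 2.3, are the following.

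- Theorem 4.2 gives the approximate global minimization of $T_\lambda$.
- Corollary 4.3 gives the complexity $LD/\varepsilon$ up to logarithms, and Remark 4.4 records the matching lower bound.
- Corollary 4.5 gives strong convergence at a linear rate under an error bound.
- Corollary 4.6 relates the growth of the outputs to the condition $Z(B)\ne\emptyset$.

Section 5 contains examples.

Several tools are borrowed. Acceleration by line searches goes back to Nemirovski [11]. The dyadic decomposition is that of the Rademacher–Menshov inequality, indexed as in [6]. Our merit function is a relative of the D-gap function [14]. The random linear system in Section 4 combines the extragradient step [8] with the random product formulas of [3].

## 2. Preliminaries

### 2.1. Monotone operators

**Assumption 2.1.**

(i) $B=\nabla f$, where $f\in C^2(\mathcal H)$, and the Hessian $H(x)$ satisfies $\|H(x)\|\le L$ for all $x$.

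(ii) The pair $(A,B)$ is monotone for some bounded self-adjoint $A$ with bounded inverse.

An *oracle call* returns $f(x)$, $B(x)$ or $H(x)a$ for chosen $x,a\in\mathcal H$. The next lemma uses a standard argument for Lyapunov inequalities [4].

**Lemma 2.2.** *Let $J=\operatorname{sign}A$, and let $\mathcal H_\pm$ be its eigenspaces. Under Assumption 2.1,*

$$S(x):=\tfrac12\big(JH(x)+H(x)J\big)\succeq0\qquad\forall x.$$

*Hence $(J,B)$ is monotone, and $f$ is convex along $\mathcal H_+$ and concave along $\mathcal H_-$.*

*Proof.* The self-adjoint operators $K$ with $KH(x)+H(x)K\succeq0$ for all $x$ form a closed convex set containing $A$. Multiplication by $K^{-1}$ on both sides shows that this set is stable under inversion. It therefore contains the iterates of $K\mapsto(K+K^{-1})/2$ started at $A$. These converge to $J$ in norm by the spectral theorem. □

Conversely, the gradient of a function that is convex–concave along an orthogonal splitting has the corresponding reflection $J$ as a kernel.

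**Assumption 2.3** (Dominated coupling). There is a known constant $\chi\ge1$ such that

$$\pm\big(H(x)-H(y)\big)\preceq\chi\big(S(x)+S(y)\big)\qquad\forall x,y\in\mathcal H.$$

Our systems use $L$ and $\chi$. They never use $A$, $J$ or $S$.

**Example 2.4.** Let $f(x)=f_1(x_+)+\langle Cx_+,x_-\rangle-f_2(x_-)$, where $x_\pm\in\mathcal H_\pm$ and $f_1,f_2$ are convex. Then $H(x)-H(y)=J(S(x)-S(y))$, and $J$ commutes with $S(x)$ and $S(y)$. Thus Assumption 2.3 holds with $\chi=1$, for every bounded linear $C$. □

### 2.2. Complex notation

We extend $\langle\cdot,\cdot\rangle$ to a Hermitian product on $\mathcal H+i\mathcal H$, linear in the first argument. Put

$$[u,v]=\langle u,\bar v\rangle,\qquad Q(u,v)=\tfrac12\operatorname{Im}[Ju,v],\qquad \omega(u,v)=\langle\operatorname{Re}u,\operatorname{Im}v\rangle-\langle\operatorname{Re}v,\operatorname{Im}u\rangle .$$

The form $Q$ is symmetric and real-bilinear, and $|Q(u,v)|\le\frac12\|u\|\|v\|$. We write $Q(u)=Q(u,u)=\langle J\operatorname{Re}u,\operatorname{Im}u\rangle$. Define

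$$G(x)=B(x)+i\lambda(x-x^0),\qquad\text{so that}\quad\|G(x)\|^2=T_\lambda(x).$$

**Lemma 2.5.** *Let $G_j=G(x_j)$ for $j=1,2,3$. Under Assumption 2.1, $Q(G_1-G_2)\ge0$ and*

$$|\omega(G_1-G_3,G_2-G_3)|\le Q(G_1-G_2)+Q(G_2-G_3)+Q(G_3-G_1). \tag{3}$$

*Proof.* The first claim is the monotonicity of $(J,B)$. Let $d=x-y$ and $d_\pm=(d\pm Jd)/2$. Convexity and concavity give

$$f(y)+\langle B(y),d_+\rangle\le f(y+d_+)\le f(x)-\langle B(x),d_-\rangle .$$

Therefore

$$\langle B(x)+B(y),d\rangle\le 2f(x)-2f(y)+\langle B(x)-B(y),Jd\rangle .$$

Sum this inequality around the triangle $x_1,x_2,x_3$, in each of the two orientations, and multiply by $\lambda$. □

If $M$ and $P$ are self-adjoint and $\pm M\preceq P$, polarization gives

$$|\langle Ma,b\rangle|^2\le\langle Pa,a\rangle\langle Pb,b\rangle,\qquad \|Ma\|^2\le\|P\|\langle Pa,a\rangle. \tag{4}$$

### 2.3. Dyadic differences

Let $n=2^N-1$. For $1\le m\le n$, put $m^\pm=m\pm2^j$, where $2^j$ is the largest power of two dividing $m$. Define

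$$I_m=\{k:m\le k<m^+\},\qquad \mathcal P_k=\{m:k\in I_m\},\qquad \mathcal A_k=\{m\le n:m^-<k\le m\}.$$

**Proposition 2.6.**

(i) *$|\mathcal P_k|\le N$ and $|\mathcal A_k|\le N$.*

(ii) *Every sequence satisfies $w_k=w_0+\sum_{m\in\mathcal P_k}(w_m-w_{m^-})$.*

(iii) *$\mathcal A_1=\{m:m^-=0\}$ and $\mathcal A_{k+1}=(\mathcal A_k\setminus\{k\})\cup\{m:m^-=k\}$.*

(iv) *The $N$ sets $I_{2^j}$ partition $\{1,\dots,n\}$, and $\sum_m|I_m|^2\le n^2$.*

*Proof.* The set $\mathcal P_k$ consists of the nonzero numbers among $k,k^-,k^{--},\dots$, which gives (ii). For each $j<N$, the intervals $I_m$ of length $2^j$ are disjoint and there are $2^{N-1-j}$ of them. The same holds for the intervals $(m^-,m]$. This gives (i) and the bound in (iv). The remaining claims follow from the definitions. □

## 3. Regularized dynamical systems with a fixed target

### 3.1. Selection of parameters

Fix $0<\lambda\le L$. Two small absolute constants, $\beta\le1/10$ and then $c_0$, will be chosen in the proof of Lemma 4.1. Set

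$$\Lambda=\ln\frac{16L}{\beta\lambda},\qquad \delta=\frac{c_0}{(\chi\Lambda)^2}.$$

Let $N$ be the least positive integer such that $n=2^N-1\ge NL/(\lambda\delta)$, and put

$$\tau=\frac{\delta^4}{N},\qquad\eta=\frac1{16N},\qquad\varrho=2^{-5N}.$$

Since $\tau\ge n^{-4}$, we have $\varrho\le\tau/n$. We take $c_0$ so small that

$$\chi\sqrt\delta\le\beta^2,\qquad \delta^2N\le1. \tag{5}$$

For $\rho>0$, replace $f$ by $f(x^0+\rho\,\cdot)/(L\rho^2)$ and $\lambda$ by $\lambda/L$. This preserves $J$ and $\chi$ and divides $G$ by $L\rho$. From here to the end of Section 4.1 we may therefore assume that $L=1$ and $x^0=0$. In this part, the constants in $O(\cdot)$ are absolute and do not depend on $\beta$ or $c_0$.

### 3.2. The system

Fix a target $p=p_1+ip_2$ and a starting point $x_1$ such that

$$\nu:=G(x_1)-p=b+ia,\qquad\|\nu\|\le1 .$$

Put $w_0=b$. For $1\le k\le n+1$, define

$$\begin{aligned}\Phi_k(x,w)={}&\tfrac12\|\lambda x-p_2\|^2+\tfrac{\lambda^2}2\|x-x_1\|^2+\frac{f(x+\tau w)-f(x-\tau w)}{2\tau}\\&-\langle p_1,w\rangle-\tfrac12\|w\|^2+\tfrac\eta2\sum_{m\in\mathcal A_k}\|w-w_{m^-}\|^2 .\end{aligned}$$

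This function involves only $w_0,\dots,w_{k-1}$. Let $W_k(x)$ be the result of $2N$ iterations of $w\mapsto w+\nabla_w\Phi_k(x,w)$, started at $B(x)-p_1$. Put $\psi_k(x)=\Phi_k(x,W_k(x))$.

For $k=1,\dots,n$, the system is

$$\begin{cases}h_k=\sum_{m\in\mathcal P_k}\sum_{m\le j<k}g_j,\\ y_k=x_k+j_k\varrho\, e_k,\qquad e_k=-h_k/\|h_k\|,\\ w_k=W_k(y_k),\qquad g_k=\nabla_x\Phi_k(y_k,w_k),\\ x_{k+1}=y_k-\frac\tau2g_k.\end{cases} \tag{6}$$

Call an integer $j$ *admissible* if $\psi_k(x_k+j\varrho e_k)\le\psi_k(x_k)-j\varrho^2$. We choose $j_k$ by bisection on $\{0,\dots,\varrho^{-2}\}$ so that $j_k$ is admissible and $j_k+1$ is not. If $h_k=0$, we take $y_k=x_k$. The $n$ steps use $O(nN^2)$ oracle calls.

We say that (6) *stalls* if none of the points $y_1,\dots,y_n,x_{n+1}$ satisfies $\|G(\cdot)-p\|^2\le\|\nu\|^2-\tau$.

**Lemma 3.1.** *Under Assumption 2.1(i), the system (6) is well defined. If it stalls, then with $d_m=w_m-w_{m^-}$,*

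$$\lambda^2\|y_k-x_1\|^2\le6\tau,\quad \sum_k\|g_k\|^2\le12,\quad\sum_m\|d_m\|^2\le192\delta^4,\quad\sum_m\Big\|\sum_{k\in I_m}g_k\Big\|^2\le36N.$$

*Proof.* **Step 1: properties of $\psi_k$.** The map $w\mapsto w+\nabla_w\Phi_k(x,w)$ has Lipschitz constant at most $\tau+\eta N\le1/8$. So $\Phi_k(x,\cdot)$ is $\frac78$-strongly concave, and each inner iteration increases it by at least $\frac7{16}\|\nabla_w\Phi_k\|^2$.

The difference quotient in $\Phi_k$ differs from $\langle B(x),w\rangle$ by at most $\frac\tau2\|w\|^2$. Evaluating at the first inner iterate, we obtain

$$\psi_k(x)\ge\Phi_k(x,B(x)-p_1)\ge\tfrac{1-\tau}2\|G(x)-p\|^2+\tfrac{\lambda^2}2\|x-x_1\|^2\ge0. \tag{7}$$

If $\psi_k(x)\le1$, the first inner gradient therefore has norm at most $2$. Each iteration divides this norm by at least $8$, so

$$\|\nabla_w\Phi_k(x,W_k(x))\|\le2\cdot8^{-2N}\le\varrho. \tag{8}$$

Strong concavity gives $\psi_k(x)\le\Phi_k(x,w)+\frac47\|\nabla_w\Phi_k(x,w)\|^2$ for every $w$. As functions of $x$, the gradients $\nabla_x\Phi_k$ and $\nabla_w\Phi_k$ have Lipschitz constants $\tau^{-1}+2\lambda^2$ and $1$. Hence, for all $x,w,d$,

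$$\psi_k(x+d)\le\Phi_k(x,w)+\langle\nabla_x\Phi_k(x,w),d\rangle+\tau^{-1}\|d\|^2+2\|\nabla_w\Phi_k(x,w)\|^2. \tag{9}$$

In particular, $\psi_1(x_1)\le\frac12\|\nu\|^2+\tau$.

**Step 2: descent.** Suppose that $\psi_k(x_k)<1$. Then $0$ is admissible and, by (7), $\varrho^{-2}$ is not. Thus $j_k$ exists and $\psi_k(y_k)\le\psi_k(x_k)$.

By Proposition 2.6(iii), passing from $\Phi_k$ to $\Phi_{k+1}$ at the point $(y_k,w_k)$ subtracts $\frac\eta2\|d_k\|^2$ from the value and $\eta d_k$ from the $w$-gradient. The $x$-gradient is unchanged. Hence (8) and (9) give

$$\psi_{k+1}(x_{k+1})\le\psi_k(y_k)-\tfrac\tau4\|g_k\|^2-\tfrac\eta4\|d_k\|^2+4\varrho^2. \tag{10}$$

Since $4n\varrho^2\le\tau$, induction shows that all the values $\psi_k(x_k)$ and $\psi_k(y_k)$ are at most $\frac12\|\nu\|^2+2\tau<1$.

If the system stalls, then $\frac{1-\tau}2\|G(\cdot)-p\|^2\ge\frac12\|\nu\|^2-\tau$ at $y_1,\dots,y_n,x_{n+1}$. The first three estimates follow from (7) and the sum of (10).

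**Step 3: block sums.** The choice of $j_k$, together with (8) and (9), gives

$$-\varrho^2<\psi_k(y_k+\varrho e_k)-\psi_k(y_k)\le\varrho\langle g_k,e_k\rangle+(\tau^{-1}+2)\varrho^2 .$$

Thus $\langle g_k,h_k\rangle\le2\|h_k\|/n$. Let $V_k=\sum_m\|\sum_{j\in I_m,\,j<k}g_j\|^2$ and $V=\max_{k\le n+1}V_k$. Then

$$V_{k+1}-V_k=|\mathcal P_k|\,\|g_k\|^2+2\langle g_k,h_k\rangle,\qquad\|h_k\|^2\le NV_k .$$

It follows that $V\le12N+4\sqrt{NV}$, that is, $V\le36N$. □

### 3.3. The certificate of a stalled system

We identify $\mathcal H$ with the component $\xi_0$ of $\xi=(\xi_0,\dots,\xi_n)\in\mathcal H^{n+1}$. The operator $J$ acts componentwise, and the notation of Section 2.2 extends accordingly. Let

$$\Pi_k\xi=\xi_0+\delta\sum_{m\in\mathcal P_k}\xi_m .$$

The *certificate* of a stalled system is the random self-adjoint operator

$$Y=\Pi_k^*\,H(y_k+r\tau w_k)\,\Pi_k ,$$

where $k$ and $r$ are independent and uniform on $\{1,\dots,n\}$ and $[-1,1]$. By (5), $\|Y\|\le2$. Put

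$$\hat S=\tfrac12(JY+YJ),\qquad X=\lambda^{-1}\mathbb E\,Y,\qquad\Gamma=\delta\lambda^{-1}\mathbb E\,Y^2 .$$

Lemma 2.2 gives $0\preceq\hat S\preceq2I$.

**Lemma 3.2.** *Let Assumptions 2.1 and 2.3 hold, and suppose that (6) stalls. Then there is a real $\xi\in\mathcal H^{n+1}$ such that*

$$\|(I-iX)\xi-\nu\|=O(\delta),\qquad\langle\Gamma\xi,\xi\rangle=O(\chi^2\delta).$$

*Moreover, $Q(\nu)\le O(\delta)$.*

*Proof.* Take $\xi=(b,d_1/\delta,\dots,d_n/\delta)$. Then $\|\xi-b\|=O(\delta)$ and $\Pi_k\xi=w_k$. Let

$$q_k=\mathbb E_r\,H(y_k+r\tau w_k)w_k=\frac{B(y_k+\tau w_k)-B(y_k-\tau w_k)}{2\tau}.$$

The definition of $g_k$ gives $q_k=g_k-\lambda a_k$, where $a_k=a+2\lambda(y_k-x_1)$. By Lemma 3.1, $\|a_k-a\|\le\delta$. The components of $X\xi$ are

$$(X\xi)_0=\frac1{n\lambda}\sum_k(g_k-\lambda a_k),\qquad(X\xi)_m=\frac\delta{n\lambda}\sum_{k\in I_m}(g_k-\lambda a_k).$$

Proposition 2.6(iv) and Lemma 3.1 give $\|\sum_kg_k\|\le6N$. Since $N/(n\lambda)\le\delta$, we get $(X\xi)_0=-a+O(\delta)$. The same two results show that the other components have total norm $O(\delta)$. This proves the first estimate.

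The last assertion follows, because $Q((I-iX)\xi)=-\langle J\xi,X\xi\rangle\le0$.

For the second estimate, fix $k$ and apply (4) and Assumption 2.3 to the Hessians at two independent values of $r$. This bounds the variance of $H(y_k+r\tau w_k)w_k$ by $2\chi^2\langle Jw_k,q_k\rangle$. Therefore

$$\langle\Gamma\xi,\xi\rangle\le\frac{2\delta}{n\lambda}\sum_k\|q_k\|^2+4\chi^2\delta\,\langle J\xi,X\xi\rangle=O(\chi^2\delta),$$

because $\sum_k\|q_k\|^2\le24+8n\lambda^2$. □

The *run from $\bar x$ towards $p$*, where $\|G(\bar x)-p\|\le1$, is the following procedure. Apply (6) from $\bar x$. As long as it does not stall, restart it from a point that decreased $\|G(\cdot)-p\|^2$ by at least $\tau$. After at most $1+1/\tau$ applications it stalls. The run returns the starting point and the certificate of that last application.

## 4. The randomized regularized system

### 4.1. One round

Let $\bar x$ be the current point. If $G(\bar x)=0$, we keep it. Otherwise we rescale so that $u=G(\bar x)$ has norm $1$. For $\|v\|\le\beta$, let $x_v$ be the output of the run from $\bar x$ towards $u/2+v$. A *round* has four steps.

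1. Compute $x_v$ for $v=0$ and for $v=v_\pm:=\pm i\beta u$. Let $Y_\pm$ be the certificates of the last two runs.

2. Draw $\sigma$ uniformly from $[-\Lambda,\Lambda]$ and put $t=1/(1+e^{-\sigma})$. Independently, draw an integer $M\ge0$ with $\mathbb P(M=j)=(1-\vartheta)\vartheta^j$, where $\vartheta=1/(1+\delta\lambda)$.

3. Starting from $z_0=u$, iterate
$$z_{j+1}=(I+i\delta Y_j-\delta^2Y_j^2)\,z_j,\qquad 0\le j<M. \tag{11}$$
Each $Y_j$ is a fresh sample of $Y_+$ with probability $t$, and of $Y_-$ otherwise. Let $\hat v$ be the complex conjugate of the zeroth component of $z_M$.

4. Compute $x_v$ for $v=\sqrt\delta\,\hat v$. Among $\bar x$ and the four points $x_v$, return one with the least $\|G\|$.

Since $|1+is-s^2|\le1$ for $s\in[-1,1]$, we always have $\|\hat v\|\le1$.

**Lemma 4.1.** *For a suitable choice of the absolute constants $\beta$ and $c_0$, the following holds under Assumptions 2.1 and 2.3. If some $x^*$ satisfies $\|G(x^*)\|\le\delta\|G(\bar x)\|$, then with probability at least*

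$$c:=\frac\beta{16\chi\Lambda}$$

*the round returns a point $x$ with $\|G(x)\|^2\le(1-\delta^2)\|G(\bar x)\|^2$.*

*Proof.* Write $G_v=G(x_v)=u+\Delta_v$ and $\nu_v=G_v-u/2-v$. Say that $v$ *fails* if $\|G_v\|^2>1-\delta^2$. We may assume that $0$, $v_+$ and $v_-$ all fail. The subscript $\pm$ refers to $v_\pm$.

**Step 1: consequences of failure.** A run does not increase the distance to its target, so $\|u/2+\Delta_v-v\|\le\|u/2-v\|$. If $v$ fails, then also $2\operatorname{Re}\langle u,\Delta_v\rangle+\|\Delta_v\|^2\ge-\delta^2$. Together these give $\|\Delta_v\|^2\le4\|v\|\|\Delta_v\|+\delta^2$, whence

$$\|\Delta_v\|\le4\|v\|+\delta. \tag{12}$$

Expanding the quadratic form, we find

$$Q(\nu_v)=\tfrac12Q(G_v)-\tfrac14Q(u)-Q(u,v)+Q(\Delta_v-v)-\tfrac12Q(\Delta_v).$$

The left side is at most $O(\delta)$ by Lemma 3.2. For $v=0$, this and (12) give $Q(u)\le O(\delta)$. Also $Q(G_v-G(x^*))\ge0$ by Lemma 2.5. Hence every failing $v$ satisfies

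$$-O(\delta)\le Q(G_v)\le2Q(u,v)+O(\|v\|^2+\delta). \tag{13}$$

Adding (13) for $v_+$ and $v_-$ gives $Q(G_+)+Q(G_-)\le O(\beta^2)$. Now (3), applied to $G_+$, $G_-$ and $G(x^*)$, gives $\omega(G_+,G_-)=O(\beta^2)$. By (12),

$$\omega(u,\Delta_+-\Delta_-)=O(\beta^2). \tag{14}$$

In view of (13), our goal is to show that $Q(u,\hat v)$ is noticeably negative.

**Step 2: the mean of (11).** For $t\in[0,1]$, put

$$X_t=tX_++(1-t)X_-,\quad\Gamma_t=t\Gamma_++(1-t)\Gamma_-,\quad R_t=(I-iX_t+\Gamma_t)^{-1},\quad\zeta_t=R_tu .$$

The operator $R_t$ is a contraction and is symmetric for $[\cdot,\cdot]$. Summing a geometric series gives $\mathbb E(z_M\mid t)=\zeta_t$.

For fixed $t$, define

$$s_\pm=\lambda^{-1}\mathbb E\langle\hat S_\pm\zeta_t,\zeta_t\rangle,\qquad\gamma_\pm=\langle\Gamma_\pm\zeta_t,\zeta_t\rangle ,$$

and let $s(t)=ts_++(1-t)s_-$ and $\gamma(t)=t\gamma_++(1-t)\gamma_-$. All these numbers are nonnegative, and $\gamma(t)\le\operatorname{Re}\langle u,\zeta_t\rangle\le1$.

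Substituting $u=(I-iX_t+\Gamma_t)\zeta_t$, we obtain

$$2Q(u,\bar\zeta_t)=\operatorname{Im}\langle Ju,\zeta_t\rangle=-s(t)+\operatorname{Im}\langle J\Gamma_t\zeta_t,\zeta_t\rangle .$$

For each sample, $JY^2=2\hat SY-YJY$, and $YJY$ is self-adjoint. Also $\|\hat S\zeta_t\|^2\le2\langle\hat S\zeta_t,\zeta_t\rangle$. The Cauchy–Schwarz inequality therefore gives

$$|\operatorname{Im}\langle J\Gamma_t\zeta_t,\zeta_t\rangle|\le2\sqrt{2\delta\,\gamma(t)s(t)}\le\tfrac12s(t)+4\delta .$$

Consequently

$$Q(u,\bar\zeta_t)\le-\tfrac14s(t)+2\delta. \tag{15}$$

We next bound the average of $s(t)$ from below, using the function $\varphi(t)=\operatorname{Im}[u,R_tu]$.

**Step 3: the endpoint values of $\varphi$ differ.** Fix an endpoint $t\in\{0,1\}$ and omit the subscripts. Let $\xi$ be given by Lemma 3.2, and put $y=R\Gamma\xi$. Then

$$\|y\|^2+\langle\Gamma y,y\rangle=\operatorname{Re}\langle\Gamma\xi,y\rangle\le\tfrac14\langle\Gamma\xi,\xi\rangle+\langle\Gamma y,y\rangle .$$

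So $\|y\|=O(\chi\sqrt\delta)=O(\beta^2)$ by (5). Since $R(I-iX)\xi=\xi-y$, Lemma 3.2 gives

$$R\nu=\operatorname{Re}\nu+O(\beta^2).$$

Write $2\nu=u+e$, where $e=2(\Delta-v)=O(\beta)$. By symmetry, $[u,Ru]=[u-e,R(u+e)]+[e,Re]$. Hence

$$\operatorname{Im}[u,Ru]=\langle\operatorname{Im}(u-e),\operatorname{Re}(u+e)\rangle+O(\beta^2)=\langle\operatorname{Im}u,\operatorname{Re}u\rangle-\omega(u,e)+O(\beta^2).$$

We have $\omega(u,v_\pm)=\pm\beta$. With (14), this gives $\varphi(1)-\varphi(0)=4\beta+O(\beta^2)$. We now fix $\beta$ so small that

$$\varphi(1)-\varphi(0)\ge3\beta. \tag{16}$$

**Step 4: the variation of $\varphi$ is controlled by $s$.** Differentiation gives

$$|\varphi'(t)|\le\big|[\zeta_t,(X_+-X_-)\zeta_t]\big|+\big|[\zeta_t,(\Gamma_+-\Gamma_-)\zeta_t]\big|. \tag{17}$$

Couple $Y_+$ and $Y_-$ by using the same index $k$. Assumption 2.3 then yields

$$\pm(Y_+-Y_-)\preceq\chi(\hat S_++\hat S_-).$$

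By (4), the first term in (17) is at most $\chi(s_++s_-)$, and

$$\lambda^{-1}\mathbb E\|(Y_+-Y_-)\zeta_t\|^2\le4\chi^2(s_++s_-).$$

The second term in (17) equals $\delta\lambda^{-1}\big|\mathbb E[(Y_+-Y_-)\zeta_t,(Y_++Y_-)\zeta_t]\big|$. It is therefore at most

$$\chi\sqrt{8\delta(s_++s_-)(\gamma_++\gamma_-)}\le\chi(s_++s_-)+2\chi\delta(\gamma_++\gamma_-).$$

Multiplying by $t(1-t)$, we obtain

$$t(1-t)|\varphi'(t)|\le2\chi\big(s(t)+\delta\big). \tag{18}$$

Inequality (17) also gives the crude bound $|\varphi'|\le8/\lambda$. The values of $t$ corresponding to $|\sigma|>\Lambda$ have total length at most $2e^{-\Lambda}=\beta\lambda/8$. They contribute at most $\beta$ to (16). Since $dt=t(1-t)\,d\sigma$, inequalities (16) and (18) imply

$$2\beta\le4\chi\Lambda\,\big(\mathbb E\,s(t)+\delta\big),\qquad\text{that is,}\qquad \mathbb E\,s(t)\ge8c-\delta .$$

**Step 5: conclusion.** Take $c_0$ so small that $3\delta\le c$. The vector $u$ lies in the zeroth component, so (15) gives

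$$\mathbb E\,Q(u,\hat v)\le-2c+3\delta\le-c .$$

Since $|Q(u,\hat v)|\le\frac12$, the event $Q(u,\hat v)\le-c/2$ has probability at least $c$.

If $v=\sqrt\delta\,\hat v$ failed on this event, (13) would give $c\sqrt\delta\le O(\delta)$, that is, $\beta\le O(\sqrt{c_0})$. This is false for sufficiently small $c_0$. □

### 4.2. Convergence rate

We return to the original scaling. From now on, $C$ denotes suitable absolute constants, which may depend on $\beta$ and $c_0$.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.3 hold. Let $0<\lambda\le L$, $0<\alpha\le\frac12$ and $P=\chi\ln(eL/\lambda)$. Perform $K=\lceil CP^6\ln(1/\alpha)\rceil$ rounds starting from $x^0$, and let $x$ be the output. Then $T_\lambda(x)\le T_\lambda(x^0)$, and with probability at least $1-\alpha$,*

$$T_\lambda(x)\le CP^4\inf_{\mathcal H}T_\lambda. \tag{19}$$

*The expected number of oracle calls is at most $C\,\dfrac L\lambda\,P^{20}\ln\dfrac1\alpha$.*

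*Proof.* No round increases $\|G\|$. Put $\theta=\inf\|G\|$. For every $y$,

$$\|G(x^0)\|\le\|B(y)\|+L\|y-x^0\|\le(2L/\lambda)\|G(y)\| .$$

Thus $\|G(x^0)\|\le e^\Lambda\theta$.

Call a round *good* if it starts with $\|G\|\le\theta/\delta$, or if it multiplies $\|G\|^2$ by at most $1-\delta^2$. By Lemma 4.1, each round is good with conditional probability at least $c$. After $K_0=\lceil2\Lambda/\delta^2\rceil$ good rounds we have $\|G\|\le\theta/\delta$, which gives (19). By Chernoff's inequality, this happens with probability at least $1-\alpha$ as soon as $cK\ge2K_0+8\ln(1/\alpha)$. The stated $K$ satisfies this condition.

Finally, $N=O(P)$, $n=O(P^3L/\lambda)$ and $1/\tau=O(P^9)$. The four runs of a round use $O(nN^2/\tau)=O(P^{14}L/\lambda)$ calls. Each step of (11) uses four Hessian–vector products, and $\mathbb EM=O(P^2L/\lambda)$. □

**Corollary 4.3.** *Let Assumptions 2.1 and 2.3 hold, and suppose that $B$ has a zero within distance $D$ of $x^0$. Let $0<\varepsilon\le LD$, $0<\alpha\le\frac12$ and $\ell=\chi\ln(e\chi LD/\varepsilon)$. With probability at least $1-\alpha$, the system finds $x$ such that*

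$$\|B(x)\|\le\varepsilon,\qquad\|x-x^0\|\le C\ell^2D .$$

*The expected number of oracle calls is at most*

$$C\,\frac{LD}{\varepsilon}\,\ell^{22}\ln\frac1\alpha .$$

*Proof.* Here $\inf T_\lambda\le\lambda^2D^2$. So (19) gives $\|B(x)\|\le CP^2\lambda D$ and $\|x-x^0\|\le CP^2D$. Take $\lambda=\varepsilon/(C_1\ell^2D)$ with $C_1\ge1$. Then $P\le(4+\ln C_1)\ell$, and the claim follows for a large absolute constant $C_1$. □

**Remark 4.4** (Optimality). The following lower bound is [5, Theorem 2.8]. Let $d$ be a sufficiently large power of $\kappa$. Suppose that a randomized algorithm returns $x$ with $\|Ux-b\|\le\|b\|/2$, with probability at least $1-1/(10\ln d)$, for every $b$ and every symmetric $d\times d$ matrix $U$ of condition number at most $\kappa$. Then it needs $\Omega(\kappa)$ matrix–vector products. The hard matrices have spectrum in $[-\kappa,-1]\cup[1,\kappa]$.

For such a matrix, $B(x)=Ux-b$ satisfies our assumptions with $A=U$, $\chi=1$, $L=\kappa$ and $D=\|b\|$. Each oracle call costs one product, and $\varepsilon=\|b\|/2$ gives $LD/\varepsilon=2\kappa$. Thus, for fixed $\chi$, Corollary 4.3 is optimal up to logarithms. □

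### 4.3. Strong convergence

**Corollary 4.5.** *Let Assumptions 2.1 and 2.3 hold. Suppose that $Z(B)\ne\emptyset$ and that, for some $0<\mu\le L$,*

$$\|B(x)\|\ge\mu\operatorname{dist}(x,Z(B))\qquad\forall x.$$

*Put $\ell=\chi\ln(e\chi L/\mu)$ and $\lambda=\mu/(C_1\ell^2)$, where $C_1$ is a large absolute constant. Let $x^{j+1}$ be the output of Theorem 4.2 with $\alpha=\frac12$ and with $x^j$ in place of $x^0$. Then*

$$\mathbb E\|B(x^j)\|\le(3/4)^j\|B(x^0)\|,$$

*and $x^j$ converges strongly to a zero of $B$ almost surely. Each restart uses at most $C\ell^{22}L/\mu$ calls in expectation.*

*Proof.* With the anchor $x^j$, we always have $\|G(x^{j+1})\|\le\|B(x^j)\|$. With conditional probability at least $\frac12$,

$$\|G(x^{j+1})\|\le CP^2(\lambda/\mu)\|B(x^j)\|\le\tfrac12\|B(x^j)\|.$$

This gives the rate. Since $\lambda\|x^{j+1}-x^j\|\le\|B(x^j)\|$, the increments are almost surely summable. The limit is a zero by continuity. □

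### 4.4. Non-emptiness of the zero set

**Corollary 4.6.** *Let Assumptions 2.1 and 2.3 hold. For $j\ge1$, let $x(j)$ be the output of Theorem 4.2 with $\lambda_j=2^{-j}L$ and $\alpha=2^{-j}$. Put $\rho_j=T_{\lambda_j}(x(j))^{1/2}/\lambda_j$.*

(i) *If $Z(B)\neq\emptyset$, then almost surely $\rho_j\le C\chi^2j^2\operatorname{dist}(x^0,Z(B))$ for all large $j$.*

(ii) *If $\liminf_j\rho_j<\infty$, then $Z(B)\ne\emptyset$.*

*Proof.* Part (i) follows from (19) and the Borel–Cantelli lemma. In case (ii), a subsequence of $x(j)$ converges weakly while $B(x(j))\to0$ along it. The operator $JB$ is maximally monotone, so the weak limit is a zero. □

## 5. Examples

Let $\phi$ be an even convex $C^2$ function on $\mathbb R$ with $\phi'(t)=\operatorname{sign}t$ for $|t|\ge1$.

**Example 5.1** (A plateau). Let $f(x)=\phi(x_1-2)-\phi(x_2-2)$ and $x^0=0$. Near the origin, $B\equiv(-1,1)$. The origin is therefore a strict local minimum of $T_\lambda$ with value $2$, although $\inf T_\lambda\le8\lambda^2$.

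For (2) with $F=I$ and $x(t_0)=0$, the coordinate $x_2(t)$ remains nonpositive, so the residual does not vanish. Corollary 4.3 applies with $\chi=1$, also after an unknown rotation of the coordinates.

**Example 5.2** (A coupling that is not bilinear). The smoothed augmented Lagrangian of $\min\{f_0(x):Cx\le b\}$ has the form

$$f(x,y)=f_0(x)+\sum_j\psi\big((Cx-b+y)_j\big)-\tfrac12\|y\|^2 .$$

Here $f_0$ is convex and $C^2$ with bounded Hessian, and $\psi\in C^2$ satisfies $0\le\psi''\le1$. For $s,s'\in[0,1]$ and real $a,a'$,

$$|s-s'|(a+a')^2\le2(s+s')a^2+2(2-s-s')a'^2 .$$

Taking for $s,s'$ two values of $\psi''$, we see that Assumption 2.3 holds with $\chi=2$.

**Example 5.3** (The role of the gradient structure). Fix a unit vector $e'\in\mathbb R^d$, and let $e$ be a uniformly random unit vector orthogonal to it. The operator $B(x)=\phi'(\langle e,x\rangle-2)e'$ vanishes at $2e$. The reflection exchanging $e$ and $e'$ is a self-adjoint kernel of $B$.

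However, $B\equiv-e'$ on the half-space $\langle e,x\rangle<1$. Consider any method whose $k$ queries and output lie in the ball $\|x\|\le\rho$. By the spherical cap bound, it leaves this half-space with probability at most $(k+1)e^{-(d-1)/(2\rho^2)}$, even if it receives full Jacobians. Such methods have no dimension-free rate once $B$ is not a gradient.

## 6. Conclusion

For $C^2$ convex–concave functions with bounded Hessian and a fixed domination constant, the rate $LD/\varepsilon$ can be attained up to logarithms without knowing the kernel. Neither strong monotonicity nor an admissible regularizer $F$ has to be supplied.

The result has limits. The system is randomized and uses Hessian–vector products. Its logarithmic factors are far too large for practical use. Convergence of the iterates is proved only under an error bound. We also do not know whether the same rate holds for all smooth convex–concave functions. Assumption 2.3 enters the proof only in the variance estimate of Lemma 3.2 and in Step 4 of Lemma 4.1.
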